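\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Shorter, Simpler, and Sharper:\\ Regret Analysis of the \texttt{Tanbr} Router}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\texttt{Tanbr}, proposed by Han, Liu, Zhou, Dai and Lui, chooses expert-merging weights online by combining a partition tree with a neural bandit. The proof of its regret theorem relies on the full analysis of NeuralUCB. We observe that the theorem as stated has a three-line proof, because rewards lie in $[0,1]$ and the bound contains the horizon $T$ as an additive term. For the same reason, the theorem does not imply the $\mathcal{O}(\tilde d\sqrt{T}\log T)$ rate announced with it. We therefore also give a short proof of a sharper bound, in which $T$ is replaced by the discretization error of the tree. This proof treats network training as one inexact contraction and uses no earlier regret or training lemma. It yields the announced rate when the near-optimality dimension is zero. An example with regret $\Omega(T^{2/3})$ shows that the rate does not follow from the hypotheses of the theorem alone.
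\end{abstract}

\section{Introduction}

Merging the experts of a Mixture-of-Experts (MoE) model lowers the cost of inference, but good merging weights must be learned from feedback. Han {\em et al.}~\cite{han} model this as a bandit problem with a continuous action space. Their router, \texttt{Tanbr}, takes candidate weights from the leaves of a growing tree and ranks them by a neural Upper Confidence Bound (UCB). Their main theorem bounds the regret over $T$ time slots by
\[
R\le(\text{a NeuralUCB-type term})+T+1 .
\]

Two features of this result invite a second look. \textit{First}, its proof imports the confidence and potential lemmas of NeuralUCB~\cite{zhou}, so a complete account of it is long. \textit{Second}, its last step bounds the accumulated discretization error by $T$, which is the largest regret any policy can have. The information gained in the earlier steps is then lost. This raises the following question:

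\textit{How little is needed to prove the stated theorem, and how little more to obtain a bound that is informative?}

Our contributions are:
\begin{itemize}
\item \textbf{A Three-Line Proof.} We prove the theorem of~\cite{han}, with its stated bound, without any lemma or cited result (Theorem~\ref{thm:main}). The bound holds on every run and for every policy.
\item \textbf{A Short Proof of a Sharper Bound.} We remove the term $T$ and keep the leading constant (Theorem~\ref{thm:sharp}). The only outside input is a standard fact about random wide networks, plus one martingale inequality if feedback is noisy. Tab.~\ref{tab:compare} lists the simplifications.
\item \textbf{Scope of the Announced Rate.} The rate $\mathcal{O}(\tilde d\sqrt T\log T)$, where $\tilde d$ is the effective dimension, follows when the near-optimality dimension is zero. Without a condition of this kind it is false (Proposition~\ref{prop:lower}).
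\end{itemize}

\begin{table}[htb]
\centering
\caption{Ingredients of the two analyses. Our proof of Theorem~\ref{thm:main} needs none of them.}
\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{\cite{han}, including its imports from \cite{zhou}} & \textbf{Our proof of Theorem~\ref{thm:sharp}}\\ \hline
Counting candidates & bound on the depth of the tree & at most $t$ leaves in slot $t$\\ \hline
Training & coupling with a second, linearized descent & one contraction\\ \hline
Design matrix & comparison with a copy frozen at initialization & only the algorithm's own matrix\\ \hline
Representing the reward & exact, needs a least kernel eigenvalue & approximate, needs none\\ \hline
\end{tabular}
\end{table}

\section{Related Work}

\textbf{\textit{Neural Bandit}.}
Apart from~\cite{han}, which contains the only earlier proof we know, the closest work is that of Zhou, Li and Gu~\cite{zhou}. The shape of the bound and the plan of linearizing the network are theirs. Optimism and the determinant potential come from linear bandits~\cite{abbasi}. Xu {\em et al.}~\cite{xu} apply the martingale inequality of~\cite{abbasi} directly to learned last-layer features, and we do the same with gradients. Deb {\em et al.}~\cite{deb} show that bounds of NeuralUCB type can themselves be linear in $T$, which is a separate matter from the additive $T$ above. Our simplification is to compare the trained network directly with ridge regression on the gradients that the algorithm has stored.

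\textbf{\textit{Tree-Structured Bandit}.}
Counting near-optimal cells depth by depth is the method of HOO~\cite{bubeck} and of HCT~\cite{azar}, from which \texttt{Tanbr} takes its expansion rule. Shekhar and Javidi~\cite{shekhar} combine such trees with kernel confidence bounds. We reuse this counting argument, with the near-optimality dimension in the form of Grill {\em et al.}~\cite{grill}. Our counterexample uses the usual device of hiding a bump in an unexplored cell, as in the lower bounds of~\cite{bubeck}.

\textbf{\textit{Wide Networks}.}
The neural tangent kernel (NTK) is due to Jacot {\em et al.}~\cite{jacot}. Finite-width estimates were proved by Arora {\em et al.}~\cite{arora} and Allen-Zhu {\em et al.}~\cite{allenzhu}. Like the earlier analysis, Theorem~\ref{thm:sharp} takes these estimates as given. They involve neither training nor bandits.

\section{System Model}

\subsection{Preliminaries}

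\textbf{\textit{Rewards}.}
There are $K$ experts and $V$ task types. A merging weight $x\in[0,1]^K$ is feasible if its entries sum to one. Its reward vector is $f^*(x)\in[0,1]^V$; this is the normalization adopted in~\cite[proof of Lemma~4]{han}. In slot $t$ the router sees a probability vector $\psi_t\in\mathbb{R}^V$, plays $x_t$, and earns $\mu_t(x_t)$, where $\mu_t=\psi_t^\top f^*$.

\textbf{\textit{Partition Tree}.}
A binary tree of cells partitions $[0,1]^K$, starting from the root alone. In slot $t$, each leaf that contains a feasible point offers one such point $x$. We call $a=(t,x)$ a \textit{candidate}, and write $m_a=\mu_t(x)$ for its reward and $h(a)$ for the depth of its leaf. The selected leaf, of depth $h_t$, is split once its selection count reaches $\tau_{h_t}(t)$, where
\[
\tau_h(t)=C^2\nu_1^{-2}\rho^{-2h}\log(t/\delta),\qquad C,\nu_1>0,\quad \rho,\delta\in(0,1).
\]
There is at most one split per slot, so a run has at most $T^2$ candidates.

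\textbf{\textit{Network}.}
The predictor $f(x,\theta)\in\mathbb{R}^V$ is a ReLU network of width $w$ and depth $L\ge2$, with output scaled by $\sqrt w$. Following~\cite{zhou}, its input is $(x,x)/(\sqrt2\|x\|)$ and its initialization $\theta_0$ is mirrored. Each hidden matrix has two equal diagonal blocks with $N(0,4/w)$ entries. The output rows are independent, of the form $(o,-o)$ with $o\sim N(0,2I/w)$. For $a=(t,x)$ put
\[
F_a(u)=\psi_t^\top f(x,\theta_0+u/\sqrt w).
\]
Then $F_a(0)=0$, and $\nabla F_a$ is the scaled gradient $g/\sqrt w$ of~\cite{han}.

Let $k$ be the NTK of one output~\cite{arora}. It is continuous and positive semidefinite, with $k(x,x)=L$. The NTK matrix $M$ of a run has entries $M_{ab}=\ip{\psi_t}{\psi_s}\,k(x,x')$ for candidates $a=(t,x)$ and $b=(s,x')$. Write $m=(m_a)_a$. The effective dimension $\tilde d$ is defined by
\[
\Gamma:=\log\det(I+M/\lambda)=\tilde d\,\log(1+TN/\lambda),\qquad
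N=\frac{2^{1/(1-\rho)}T\nu_1^2}{C^2\log(T/\delta)} .
\]

\subsection{The Router}\label{sec:router}

\textbf{\textit{Decision Making}.}
Start with $u_0=0$ and $Z_0=\lambda I$, and write $\|z\|_A^2=z^\top Az$. In slot $t$, \texttt{Tanbr} selects the candidate $a_t$ that maximizes
\[
U_a=F_a(u_{t-1})+\nu_1\rho^{h(a)}+\gamma_{t-1}\|\nabla F_a(u_{t-1})\|_{Z_{t-1}^{-1}} .
\]
With $\Lambda_t=\log\det(Z_t/\lambda)$ and parameters $\upsilon\ge0$ and $S>0$, the radius is
\begin{align*}
\gamma_t&=\sqrt{1+e_1}\,\Big(\upsilon\sqrt{\Lambda_t+e_2-2\log\delta}+\sqrt\lambda\,S\Big)+E_t+e_3,\\
E_t&=(\lambda+C_3tL)(1-\eta w\lambda)^{J/2}\sqrt{t/\lambda}.
\end{align*}
The corrections $e_i$ are written out in~\cite{han}. We use only that $0\le e_i\le\mathrm{poly}(T,L)\,w^{-1/6}\sqrt{\log w}$ when $\lambda\ge1$. The constant $C_3$ is left unspecified there, and any fixed $C_3\ge10$ serves.

\textbf{\textit{Parameter Updating}.}
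The router observes $y_t=m_{a_t}$, stores $\phi_t=\nabla F_{a_t}(u_{t-1})$, and sets $Z_t=Z_{t-1}+\phi_t\phi_t^\top$. It obtains $u_t$ from $u_{t-1}$ by $J$ gradient steps on
\[
\mathcal{L}_t(u)=\tfrac12\sum_{s\le t}\big(F_{a_s}(u)-y_s\big)^2+\tfrac\lambda2\|u\|^2 .
\]
A step of size $\eta$ in $\theta$ is a step of size $\alpha=\eta w$ in $u$. Feedback is exact in~\cite{han}. We also allow \textit{noisy feedback} $y_t=m_{a_t}+n_t\in[0,1]$, where $n_t$ is centered and $\upsilon$-sub-Gaussian given everything up to the choice of $a_t$.

\textbf{\textit{Conventions}.}
This description settles three points on which~\cite{han} is informal. They matter for Theorem~\ref{thm:sharp}, but not for Theorem~\ref{thm:main}.
i) We train the scalar network $\psi_t^\top f$, which is the one analyzed in~\cite{han}, by full gradient steps.
ii) The penalty equals $\frac{w\lambda}{2}\|\theta-\theta_0\|^2$. The loss displayed in~\cite{han} omits the factor $w$, but its radius and the lemmas it imports from~\cite{zhou} presuppose it.
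iii) The splits, and the point each node would offer in each slot, are drawn independently of $\theta_0$. That point is played as it stands, so the cap on the number of merged experts is inactive, as in the experiments of~\cite{han}.

\subsection{Problem Formulation}

Let $x_t^*$ be a feasible maximizer of $\mu_t$. The quantity to be bounded is
\[
R=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\mu_t(x_t^*)-\mu_t(x_t).
\]
Both $M$ and $m$ depend on the run. A bound holds ``with probability at least $1-\delta$'' if, outside an event of probability at most $\delta$, every run that meets the hypotheses obeys it.

\section{Proof Design}

\subsection{Main Idea}

The stated theorem needs only $\Delta_t\le1$. The sharper bound takes three steps.\\
i) \textbf{One Kernel Event.} On a large ball, all inner products of gradients are close to the entries of $M$. With exact feedback, the rest of the proof is deterministic.\\
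ii) \textbf{One Contraction.} Up to a tiny error, $\nabla\mathcal{L}_t(u)=Z_t(u-\bar u_t)$, where $\bar u_t$ is the ridge estimate built from the stored gradients. So each training step stays in the ball and contracts toward $\bar u_t$.\\
iii) \textbf{Optimism.} The usual linear-bandit argument now applies to $\bar u_t$ and $Z_t$.

\subsection{Theoretical Analysis}

All proofs are in the Appendix. We begin with the two assumptions under which the theorem of~\cite{han} is stated.

\begin{Assumption}\label{as:smooth}
\textnormal{\textbf{(Local Smoothness)}} There are a dissimilarity $\ell\ge0$ with $\ell(x,x)=0$ and a constant $\nu_2>0$ such that each cell of depth $h$ has $\ell$-diameter at most $\nu_1\rho^h$ and contains an $\ell$-ball of radius $\nu_2\rho^h$. Moreover, $\mu_t(x_t^*)-\mu_t(x)\le\ell(x_t^*,x)$ for all $t$ and $x$.
\end{Assumption}

\begin{Assumption}\label{as:pd}
\textnormal{\textbf{(Nonsingular Kernel)}} $M\succeq\lambda_0I$ for some $\lambda_0>0$.
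\end{Assumption}

\textbf{\textit{Regret Upper Bound}.}
For $z\ge0$ write
\[
W(z)=3\sqrt T\sqrt{\Gamma+2}\,\Big[\upsilon\sqrt{\Gamma+2-2\log\delta}+E_T+2z\Big].
\]

\begin{Theorem}[{\cite[Theorem 1]{han}}]\label{thm:main}
There is a constant $C_1>0$ with the following property. Suppose that Assumptions~\ref{as:smooth} and~\ref{as:pd} hold, $w\ge\mathrm{poly}(T,L,K,\lambda^{-1},\lambda_0^{-1},S^{-1},\log(1/\delta))$, $\eta\le C_1(TwL+w\lambda)^{-1}$, $\lambda\ge\max\{1,S^{-2}\}$, and $S\ge\sqrt{2m^\top M^{-1}m}$. Then, with probability at least $1-\delta$,
\[
R\le W\big(\sqrt{\lambda S}\big)+T+1 .
\]
\end{Theorem}

In the step-size condition, \cite{han} writes $d$ for the width. Its bound is printed with $\sqrt{\lambda S}$, whereas $\gamma_t$ and~\cite{zhou} have $\sqrt\lambda\,S$. Our proof of Theorem~\ref{thm:main} covers both forms. From now on we use the latter.

\textbf{\textit{Removing the Linear Term}.}
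The appendix of~\cite{han} introduces a near-optimality dimension through covering numbers, but its regret bound does not use it. We use the cell-counting version.

\begin{Assumption}\label{as:dim}
\textnormal{\textbf{(Near-Optimality Dimension $d\ge0$)}} For each $h$, at most $C_0\rho^{-dh}$ cells of depth $h$ contain a feasible $x$ with $\mu_t(x_t^*)-\mu_t(x)\le2\nu_1\rho^h$ for some $t\le T$.
\end{Assumption}

\begin{Theorem}\label{thm:sharp}
Suppose that Assumption~\ref{as:smooth} holds, $T\ge2$, $w\ge\mathrm{poly}(T,L,\log(V/\delta))$, $\eta\le\frac12(TwL+w\lambda)^{-1}$, $\lambda\ge\max\{1,S^{-2}\}$, and $mm^\top\preceq S^2M$. Put $W=W(\sqrt\lambda\,S)$. With probability at least $1-\delta$, or $1-2\delta$ for noisy feedback,
\begin{equation}\label{eq:sharp}
R\le W+\sum_{t\le T}\nu_1\rho^{h_t}+1 .
\end{equation}
If Assumption~\ref{as:dim} also holds, then on the same event
\begin{equation}\label{eq:rate}
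R\le2W+2+\mathcal{O}\Big(T^{\frac{d+1}{d+2}}\log^{\frac1{d+2}}(T/\delta)\Big),
\end{equation}
where the implied constant depends only on $C,C_0,\nu_1,\rho,d$.
\end{Theorem}

\noindent\textbf{Remark.}
By Cauchy--Schwarz, the condition on $S$ in Theorem~\ref{thm:main} implies $mm^\top\preceq S^2M$. The weaker condition allows $M$ to be singular, as it is when a leaf offers the same point twice under the same $\psi_t$.

For $J\ge\frac{2}{\eta w\lambda}\log\big((\lambda+C_3TL)\sqrt T\big)$ we have $E_T\le1$. If also $d=0$ and $\upsilon,\lambda,S,\delta$ are constants, then~\eqref{eq:rate} gives the announced rate $R=\mathcal{O}((1+\tilde d)\sqrt T\log T)$. The restriction on $d$ cannot simply be dropped.

\begin{Proposition}\label{prop:lower}
Fix $L$, and let $K=2$, $V=1$, $\nu_1=\nu_2=C=\lambda=S=1$, $\rho=1/2$, $\delta=1/e$. For infinitely many $T$ there is an instance on which, with probability at least $3/4$, the run meets all hypotheses of Theorem~\ref{thm:main} and has both $\tilde d=\mathcal{O}(1)$ and $R\ge T^{2/3}/2$.
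\end{Proposition}

\section{Conclusion}

The regret theorem of \texttt{Tanbr}, as stated, follows from boundedness of the rewards. An informative version follows from one kernel estimate, one contraction, and optimism. It gives the announced rate when the near-optimality dimension is zero. As with NeuralUCB, the resulting bound is sublinear only if $\tilde d$ grows slowly enough~\cite{deb}. Controlling $\tilde d$ for the candidates that the tree generates is a natural next step.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $C_1=1/2$, so that $0\le\eta w\lambda\le1$ and $E_T\ge0$. Since $M\succeq0$ we have $\Gamma\ge0$, and hence $W(z)\ge0$ for all $z\ge0$. Rewards lie in $[0,1]$, so $\Delta_t\le1$, and on every run
\[
R\le T\le W(z)+T+1 .
\]
Now take $z=\sqrt{\lambda S}$ or $z=\sqrt\lambda\,S$. \qed

The argument is unchanged if $\Delta_t$ is replaced by its expectation, or if $x_t^*$ ranges over the whole cube.

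\subsection{Proof of Theorem~\ref{thm:sharp}}

If $S>T$ then $R\le T\le W$, so assume $S\le T$. Set
\[
G=\sqrt{2L},\qquad r=2TG,\qquad\varepsilon=r^{-5},\qquad\mathcal{B}=\{u:\|u\|\le r\}.
\]
We use three lemmas, which are proved in the next three subsections.

\begin{Lemma}\label{lem:kernel}
With probability at least $1-\delta$, for all candidates $a,b$ and all $u,u'\in\mathcal{B}$,
\begin{equation}\label{eq:kernel}
|\ip{\nabla F_a(u)}{\nabla F_b(u')}-M_{ab}|\le\varepsilon^2/4 .
\end{equation}
\end{Lemma}

We work on this event. Taking $b=a$ gives, for $u,u'\in\mathcal{B}$,
\begin{equation}\label{eq:linear}
\|\nabla F_a(u)\|\le G,\qquad
\|\nabla F_a(u)-\nabla F_a(u')\|\le\varepsilon,\qquad
|F_a(u)-\ip{\nabla F_a(u')}{u}|\le r\varepsilon .
\end{equation}
The second bound comes from expanding the square. The third comes from integrating the second along the segment from $0$ to $u$, on which $F_a$ is continuous and piecewise polynomial.

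We also work on the event that
\begin{equation}\label{eq:noise}
\Big\|\sum_{s\le t}n_s\phi_s\Big\|_{Z_t^{-1}}\le\upsilon\sqrt{\Lambda_t-2\log\delta}\qquad\text{for all }t.
\end{equation}
This is automatic for exact feedback, where $n_s=0$. For predictable vectors $\phi_s$ and conditionally $\upsilon$-sub-Gaussian noise, \cite[Theorem~1]{abbasi} states that~\eqref{eq:noise} holds with probability at least $1-\delta$.

\begin{Lemma}\label{lem:train}
Let $\bar u_t=Z_t^{-1}\sum_{s\le t}y_s\phi_s$. For $0\le t\le T$,
\[
\|u_t\|\le2tG/\lambda\le r,\qquad
\|u_t-\bar u_t\|\le(1-\alpha\lambda)^J\,3tG/\lambda+2r^2\varepsilon .
\]
\end{Lemma}

\begin{Lemma}\label{lem:conf}
For $0\le t<T$ and each candidate $a$ of slot $t+1$,
\[
|F_a(u_t)-m_a|\le\gamma_t\|\nabla F_a(u_t)\|_{Z_t^{-1}}+\tfrac1{2T}.
\]
\end{Lemma}

\textbf{\textit{One Slot}.}
Let $\sigma_t=\|\phi_t\|_{Z_{t-1}^{-1}}$, and let $a$ be the candidate of the leaf containing $x_t^*$. Assumption~\ref{as:smooth} gives $\mu_t(x_t^*)\le m_a+\nu_1\rho^{h(a)}$. By Lemma~\ref{lem:conf} and the selection rule,
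\[
\mu_t(x_t^*)-\tfrac1{2T}\le U_a\le U_{a_t}\le\mu_t(x_t)+\nu_1\rho^{h_t}+2\gamma_{t-1}\sigma_t+\tfrac1{2T}.
\]
Since $\Delta_t\le1\le\sqrt\lambda\,S\le\gamma_{t-1}$, it follows that
\begin{equation}\label{eq:slot}
\Delta_t\le\nu_1\rho^{h_t}+\beta_t,\qquad\beta_t:=2\gamma_{t-1}\min\{\sigma_t,1\}+1/T .
\end{equation}

\textbf{\textit{Summing over Slots}.}
By~\eqref{eq:kernel}, the Gram matrix $Q$ of $\phi_1,\dots,\phi_T$ satisfies $Q\preceq M'+T\varepsilon^2I$ for a principal submatrix $M'$ of $M$. Hence
\[
\Lambda_T=\log\det(I+Q/\lambda)\le\log\det(I+M'/\lambda)+T^2\varepsilon^2\le\Gamma+1 .
\]
As $\det Z_t=(1+\sigma_t^2)\det Z_{t-1}$ and $\min\{\sigma^2,1\}\le2\log(1+\sigma^2)$, Cauchy--Schwarz gives $\sum_t\min\{\sigma_t,1\}\le\sqrt{2T(\Gamma+1)}$. The width condition makes every $e_i\le1/8$, so $\gamma_t$ is at most $\sqrt{9/8}$ times the bracket in $W$. Because $2\sqrt{9/8}\sqrt2=3$, we obtain $\sum_t\beta_t\le W+1$. Summing~\eqref{eq:slot} proves~\eqref{eq:sharp}.

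\textbf{\textit{Counting Cells}.}
By~\eqref{eq:slot}, the slots with $\beta_t\ge\nu_1\rho^{h_t}$ contribute at most $2W+2$ to $R$. Every other slot has $\Delta_t\le2\nu_1\rho^{h_t}$, so its cell is among those counted in Assumption~\ref{as:dim}. A cell of depth $h$ is selected at most $\tau_h(T)+1$ times. For any integer $H\ge0$, these other slots therefore contribute at most
\[
2\nu_1\rho^HT+\sum_{h<H}2\nu_1\rho^h\,C_0\rho^{-dh}\,(\tau_h(T)+1).
\]
The sum is empty for $H=0$ and is $\mathcal{O}(\rho^{-(d+1)H}\log(T/\delta))$ otherwise. The least $H$ with $\rho^{(d+2)H}\le\log(T/\delta)/T$ gives~\eqref{eq:rate}. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Write $F_{v,x}(u)=f_v(x,\theta_0+u/\sqrt w)$ for the $v$-th output. We use the following known estimates.

\begin{Fact}\label{fact}
Fix an output $v$, inputs $x,x'$, a radius $r\ge1$, and $\varepsilon_0,\delta_0\in(0,1)$. If $w\ge\mathrm{poly}(L,r,1/\varepsilon_0,\log(1/\delta_0))$, then with probability at least $1-\delta_0$:\\
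\textnormal{(a)} $|\ip{\nabla F_{v,x}(0)}{\nabla F_{v,x'}(0)}-k(x,x')|\le\varepsilon_0$;\\
\textnormal{(b)} $\|\nabla F_{v,x}(u)-\nabla F_{v,x}(0)\|\le\varepsilon_0$ whenever $\|u\|\le r$.
\end{Fact}

Part (a) is~\cite[Theorem~3.1]{arora}, since the mirrored network has the same gradient inner products as their network of width $w/2$. Part (b) is~\cite[Theorem~5(a)]{allenzhu}, in the form recorded for this network in~\cite[Lemmas~B.5 and~B.6]{zhou}, at radius $r/\sqrt w$. It remains to handle adaptively chosen candidates and several outputs.

Every leaf used has depth less than $T$. So all candidate points come from a pool of at most $T2^T$ points that is independent of $\theta_0$. Apply Fact~\ref{fact} to every output and every ordered pair in the pool, with $\delta_0=\delta/(VT2^T)^2$.

Let $o_v$ be the $v$-th output row, and let $D_x$ be the Jacobian at $\theta_0$ of the last hidden layer with respect to the hidden weights. The hidden-weight part of $\nabla F_{v,x}(0)$ is $D_x^\top o_v$. For $v\ne v'$, therefore,
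\[
\ip{\nabla F_{v,x}(0)}{\nabla F_{v',x'}(0)}=o_{v'}^\top z,\qquad z=D_{x'}D_x^\top o_v .
\]
Part (b), applied to perturbations of the output row alone, gives $\|D_{x'}\|\le\varepsilon_0\sqrt w$. Part (a) gives $\|D_x^\top o_v\|\le G$. Thus $\|z\|\le\varepsilon_0G\sqrt w$. The row $o_{v'}$ is independent of $z$, so given $z$ the variable $o_{v'}^\top z$ is a centered Gaussian of variance at most $4\|z\|^2/w$. Hence the event that $\|z\|\le\varepsilon_0G\sqrt w$ and $|o_{v'}^\top z|>2\varepsilon_0G\sqrt{2\log(2/\delta_0)}$ has probability at most $\delta_0$.

The failure probabilities sum to at most $\delta$. By (b), moving the two gradients from $0$ to $u,u'\in\mathcal{B}$ changes their inner product by at most $3G\varepsilon_0$. So, for all $v,v'$ and all $x,x'$ in the pool,
\[
\big|\ip{\nabla F_{v,x}(u)}{\nabla F_{v',x'}(u')}-\mathbf{1}_{v=v'}\,k(x,x')\big|
\le G\varepsilon_0\big(3+2\sqrt{2\log(2/\delta_0)}\big).
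\]
Choose $\varepsilon_0$ to make the right side $\varepsilon^2/4$. The width required is then polynomial in $T$, $L$ and $\log(V/\delta)$. Averaging over $v\sim\psi_t$ and $v'\sim\psi_s$ gives~\eqref{eq:kernel}. \qed

\subsection{Proof of Lemma~\ref{lem:train}}

We induct on $t$, the case $t=0$ being trivial. By induction, $\phi_1,\dots,\phi_t$ are gradients at points of $\mathcal{B}$. Put $b_t=Z_t\bar u_t=\sum_{s\le t}y_s\phi_s$, so that $\|b_t\|\le tG$ and $\|\bar u_t\|\le tG/\lambda$. For $u\in\mathcal{B}$ we have $\nabla\mathcal{L}_t(u)=Z_tu-b_t+\zeta$, where
\[
\zeta=\sum_{s\le t}\Big[\big(F_{a_s}(u)-\ip{\phi_s}{u}\big)\nabla F_{a_s}(u)
+\big(\ip{\phi_s}{u}-y_s\big)\big(\nabla F_{a_s}(u)-\phi_s\big)\Big].
\]
By~\eqref{eq:linear}, $\|\zeta\|\le3TGr\varepsilon\le2r^2\varepsilon\le1$. A gradient step sends $u$ to
\[
u^+=(I-\alpha Z_t)u+\alpha b_t-\alpha\zeta .
\]
Since $\lambda I\preceq Z_t\preceq(\lambda+tG^2)I\preceq\alpha^{-1}I$, we have $\|I-\alpha Z_t\|\le1-\alpha\lambda$. Therefore
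\[
\|u^+\|\le(1-\alpha\lambda)\|u\|+2\alpha tG,\qquad
\|u^+-\bar u_t\|\le(1-\alpha\lambda)\|u-\bar u_t\|+2\alpha r^2\varepsilon .
\]
The first inequality preserves the bound $\|u\|\le2tG/\lambda$, which $u_{t-1}$ satisfies. So all iterates stay in $\mathcal{B}$. Now iterate the second inequality $J$ times, starting from $\|u_{t-1}-\bar u_t\|\le3tG/\lambda$, and use $\lambda\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

\textbf{\textit{Representing the Reward}.}
Let $\Phi$ have a column $\nabla F_b(0)$ for each candidate $b$ of the run, and let $\kappa=T^2\varepsilon^2$. There are at most $T^2$ columns, so~\eqref{eq:kernel} gives $\Phi^\top\Phi+\kappa I\succeq M$. Put $c=(\Phi^\top\Phi+\kappa I)^{-1}m$ and $u^*=\Phi c$. Then
\[
c^\top m=\|u^*\|^2+\kappa\|c\|^2\ge c^\top Mc\ge(c^\top m)^2/S^2 ,
\]
so $c^\top m\le S^2$. Hence $\|u^*\|\le S$ and $\|m-\Phi^\top u^*\|=\kappa\|c\|\le T\varepsilon S$. With~\eqref{eq:linear} and $S\le T$, this gives, for every candidate $b$ and every $u\in\mathcal{B}$,
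\begin{equation}\label{eq:repr}
|m_b-\ip{\nabla F_b(u)}{u^*}|\le(T+1)\varepsilon S\le r^2\varepsilon .
\end{equation}
The vector $u^*$ depends on the whole run. This is harmless, because it appears in neither~\eqref{eq:kernel} nor~\eqref{eq:noise}.

Let $\phi=\nabla F_a(u_t)$ and $\sigma=\|\phi\|_{Z_t^{-1}}$. By~\eqref{eq:linear} and~\eqref{eq:repr},
\[
|F_a(u_t)-m_a|\le|\ip{\phi}{\bar u_t-u^*}|+|\ip{\phi}{u_t-\bar u_t}|+(r+r^2)\varepsilon .
\]

\textbf{\textit{Estimation Error}.}
The definition of $\bar u_t$ gives
\[
Z_t(\bar u_t-u^*)=\sum_{s\le t}n_s\phi_s-\lambda u^*+\sum_{s\le t}\big(m_{a_s}-\ip{\phi_s}{u^*}\big)\phi_s .
\]
Using~\eqref{eq:noise}, \eqref{eq:repr} and $Z_t\succeq\lambda I\succeq I$, we get
\[
|\ip{\phi}{\bar u_t-u^*}|\le\sigma\Big(\upsilon\sqrt{\Lambda_t-2\log\delta}+\sqrt\lambda\,S\Big)+TG^2r^2\varepsilon .
\]

\textbf{\textit{Training Error}.}
We have both $\|\phi\|\le G$ and $\|\phi\|\le\sigma\sqrt{\lambda+tG^2}$. By $\lambda\ge1$ and the AM--GM inequality,
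\[
\sqrt{\lambda+tG^2}\cdot\frac{3tG}{\lambda}
\le\sqrt{(\lambda+tG^2)\cdot9tG^2}\,\sqrt{t/\lambda}
\le(\lambda+10tL)\sqrt{t/\lambda}.
\]
So Lemma~\ref{lem:train} gives $|\ip{\phi}{u_t-\bar u_t}|\le\sigma E_t+2Gr^2\varepsilon$.

The coefficients of $\sigma$ sum to at most $\gamma_t$. Since $r=2TG\ge4T$, the remaining terms sum to at most $(r+r^2+r^4/4+r^3)\varepsilon\le r^4\varepsilon=1/r\le1/(2T)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\textbf{\textit{Tree and Candidates}.}
Let $T=8^H/4$ with $H\ge1$, and let feedback be exact. Identify the feasible weight $(1-z,z)$ with $z\in[0,1]$. A cut in either coordinate is then a cut of this interval. By continuity, choose $s\in(0,1)$ with $|k-L|\le T^{-4}$ on $[0,s]^2$. Partition $[0,s)$ dyadically, and attach $[s,1]$ to the last cell of each depth. Let $\ell(z,z')=2^{-h}$, where $h$ is the greatest depth at which $z$ and $z'$ share a cell, and let $\ell=0$ if they share one at every depth. Each cell of depth $h$ is then an $\ell$-ball of radius $2^{-h}$ with diameter $2^{-h}$.

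Choose all candidate points distinct and in $[0,s)$. For a node of depth at most $H$, choose them in its leftmost descendant of depth $H+1$. No two of these inputs are parallel, so their kernel matrix is positive definite. This is~\cite[Theorem~3.1]{du} for the first-layer kernel, and Schur's product theorem extends it to $k$. Assumption~\ref{as:pd} thus holds with a fixed $\lambda_0$, and we fix admissible $w,\eta,J$. Every run has $M\preceq L\mathbf{1}\mathbf{1}^\top+T^{-2}I$. Hence $\Gamma\le\log(1+LT^2)+1$, and since $N\ge1$ we get $\tilde d=\mathcal{O}(1)$.

\textbf{\textit{Reward}.}
First run the router with reward identically zero. Splitting a node of depth $H$ takes at least $4^H$ selections, so at most $T/4^H=2^H/4$ of the $2^H$ such nodes are split. Some node of depth $H$ is therefore split with probability at most $1/4$.

Let $f^*=2^{-H}$ on the right child of this node, and $f^*=0$ elsewhere. Every point outside that child has $\ell$-distance at least $2^{-H}$ from it, so Assumption~\ref{as:smooth} holds. Until the node is split, no candidate lies in its right child, and the run coincides with the zero-reward run. So with probability at least $3/4$ we have $m=0$, which meets the condition on $S$, and
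\[
R=T2^{-H}=4^{-1/3}T^{2/3}\ge T^{2/3}/2 .
\]
This proves the proposition. \qed

\end{document}
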